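# Recurrent Graph Neural Networks and a Depth Gap for Monadic Second-Order Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent Graph Neural Networks (GNNs) can use any number of message-passing iterations, and the node classifiers they realise form an infinite hierarchy between constant and linear depth. We prove that only the two ends of this hierarchy contain classifiers definable in monadic second-order logic (MSO). Suppose that a recurrent aggregate-combine GNN, without node identifiers, graph size, or global readout, realises an MSO classifier on finite graphs. Then either the classifier is definable in graded two-way modal logic, so that a fixed number of layers suffices, or its optimal number of iterations on $n$-node graphs is $\Theta(n)$. This holds for directed and undirected graphs, and also over planar graphs and graphs of bounded degree. The known logical characterisation of fixed-depth GNNs therefore extends to every sublinear depth. Classifiers on the linear side are LOGSPACE-hard, remain linear when identifiers or global readout are added, and force uniformly contracting GNNs to use exponentially small margins. The proof uses finite covers from the theory of free groups, in which the edges that close cycles lie behind many nested separators of size two.

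## Introduction

A Graph Neural Network (*GNN*) classifies the nodes of a graph by passing messages along its edges. When the number of iterations is fixed, the logical content of this process is well understood. Barceló et al. (2020) proved that the first-order classifiers realised by such networks are exactly those of *graded modal logic*. The same is true when first-order logic is replaced by *monadic second-order logic* (*MSO*) (Ahvonen et al. 2024; Kuusisto and Lutz 2026, Theorem 5).

Pflueger, Tena Cucala, and Kostylev (2024) removed the bound on the number of iterations in two ways. Their *recurrent GNNs* (*RecGNNs*) run until the labels stabilise, and their *graph-size GNNs* (*GSGNNs*) run for a number of iterations that depends on the size of the input. They characterised both by bisimulation, related both to a modal fixpoint logic relative to a local fragment of monadic fixpoint logic, and asked about stronger base logics and finer classes of networks. Later work has studied acceptance by designated states relative to MSO (Ahvonen et al. 2024) and halting networks for the graded $\mu$-calculus (Bollen et al. 2025). For ungraded one-way bisimulation, the invariant fragment of MSO on finite graphs is now known to be the $\mu$-calculus (Colcombet, Doumane, and Kuperberg 2025).

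These characterisations concern either constant or unrestricted depth. They do not say which logical classifiers become available with, for instance, $\log n$ or $\sqrt n$ iterations on graphs with $n$ nodes. Depth lower bounds are known for particular problems (Loukas 2020), and almost $2n$ iterations may be needed to distinguish nodes of two $n$-node graphs (Krebs and Verbitsky 2015). Distributed computing suggests that many intermediate depths should occur. Locally checkable problems have infinitely many polynomial complexities already on trees (Chang and Pettie 2019), and still more on general graphs (Balliu et al. 2021).

Our main contribution is that, for MSO classifiers realised by RecGNNs, there are no intermediate depths. *Each such classifier is either definable in graded two-way modal logic or requires $\Theta(n)$ iterations* (Theorem 2). No assumption is made on the precision or computability of the layers. The base logic is all of MSO, and so includes the monadic fixpoint logics of Pflueger et al. without their locality restriction. The theorem also holds when the network only has to be correct on planar graphs, or on graphs of bounded degree.

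Our second contribution is the structural result behind this gap (Theorem 1). Every classifier on the linear side has a *wire*: a family of graphs in which one edge, at the end of an arbitrarily long periodic chain, decides the label of a node at its start. On trees, such chains are found by pumping, as in the gap theorems of Chang and Pettie (2019). The difficulty is that general graphs have no small separators at which to pump. Nor can the classifier be understood from finite trees alone: "all nodes in my component have degree three" is false on all of them. The locally acyclic covers used in modal characterisation theorems (Otto 2004) do not provide small separators either. We use instead the completion of partial permutations due to Hall (1949) and Stallings (1983). We show that it produces covers with many nested separators of size two, whatever the input graph.

Our third contribution is a set of lower bounds that hold for *every* MSO classifier on the linear side. Node identifiers, random features, and global readout do not individually reduce its depth below $\Omega(n)$. Uniformly contracting networks, in the tradition of Scarselli et al. (2009), can realise it only with exponentially small margins. It is also LOGSPACE-hard.

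Finally, we examine the hypotheses. The gap fails for binary fixpoints. It also fails for classifiers that are not bisimulation-invariant but can be realised using the graph size or a global readout. For GSGNNs, the failure is confined to nodes whose component contains all but boundedly many nodes of the graph (Theorem 3).

## GNNs and Logics

This section fixes notation and lists the known facts that we use. The network models are those of Pflueger et al. (2024).

**Structures and Classifiers.** We fix a finite signature of unary and binary predicates. All structures $\mathfrak A,\mathfrak B,\dots$ are finite and have universes $A,B,\dots$. An *edge* is a fact $R(u,v)$, and $\mathfrak A-e$ is $\mathfrak A$ without the edge $e$. Paths, distances, and components ignore directions. The *degree* of an element is the number of edge ends at it. The *kind* of an edge end consists of the predicate of the edge and its direction.

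We also allow the *undirected setting*, in which all binary relations are symmetric and irreflexive. There, an edge is a pair of mutually inverse facts, we orient it arbitrarily for notational purposes, and the kind of an edge end is just the predicate. All proofs apply to both settings. The examples are stated in the directed one.

A *classifier* is an isomorphism-invariant function $f$ that assigns a label $f(\mathfrak A,a)\in\{0,1\}$ to each *pointed* structure, that is, each structure $\mathfrak A$ with a point $a\in A$.

**Definition 1.** *A class $\mathcal K$ of structures is* standard *if it is specified by an optional bound on the degree and a finite, possibly empty, set of 3-connected graphs that are excluded as minors of the underlying simple graph.*

The class of all structures is standard. So are the planar structures and the $K_t$-minor-free structures for $t\ge4$, each with or without a degree bound. Standard classes are MSO-definable, and they are closed under disjoint union and under deletion of edges and elements. Throughout, $\mathcal K$ is a standard class.

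**Bisimulation.** For elements $a$ and $b$ of possibly different structures, $a\sim_0b$ means that they satisfy the same unary predicates. We write $a\sim_{\ell+1}b$ if $a\sim_\ell b$ and, for each kind, there is a bijection between the neighbours of $a$ and of $b$ of that kind which maps every element to a $\sim_\ell$-related one. We say that $a$ and $b$ are *$\ell$-bisimilar* if $a\sim_\ell b$, and *bisimilar* if this holds for all $\ell$. A classifier is *invariant on $\mathcal K$* if it gives the same label to bisimilar points of structures in $\mathcal K$.

On the disjoint union of two structures with at most $n$ elements each, the partitions $\sim_\ell$ can become strictly finer fewer than $2n$ times. Hence $2n$-bisimilar elements of such structures are bisimilar.

**Graph Neural Networks.** Initially, the feature vector $\lambda^0(a)$ of an element encodes its unary predicates. A *layer* is an arbitrary function that computes $\lambda^{\ell+1}(a)$ from $\lambda^\ell(a)$ and the multiset of features of the neighbours of $a$, tagged by kind. A *classifying function* maps features to labels. A *plain GNN* returns the label after a fixed number of iterations. A *GSGNN* returns the label after $\mathsf{Iter}(|A|)$ iterations, for some function $\mathsf{Iter}$. A *RecGNN* returns the eventual label if the labels stabilise, and $0$ otherwise. It *settles in time $t$* on $\mathcal K$ if, on each $\mathfrak A\in\mathcal K$, no label changes after iteration $t(|A|)$.

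We use two observations of Pflueger et al. (2024). First, $a\sim_\ell b$ implies $\lambda^\ell(a)=\lambda^\ell(b)$. Second, there is a *complete* layer, for which $\lambda^\ell(a)$ determines both $\ell$ and the $\sim_\ell$-class of $a$. It is obtained by assigning distinct vectors to the countably many such pairs.

**Logics.** *Graded two-way modal logic* ($\mathrm{GML}^-$) is built from the unary predicates and the constant true by Boolean connectives and the modalities "at least $k$ neighbours of a given kind satisfy $\psi$". Its formulas translate into first-order logic. A formula of modal depth $L$ is invariant under $\sim_L$, and so is realised by a plain GNN.

MSO adds quantification over sets of elements to first-order logic. An *MSO classifier* is one defined by an MSO formula with one free element variable. The *$q$-type* of a structure with distinguished elements is the set of MSO formulas of quantifier rank at most $q$ that it satisfies. We need two standard facts (Makowsky 2004; Elberfeld, Grohe, and Tantau 2016).

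- **(F1)** For a fixed number of distinguished elements there are finitely many $q$-types. If two structures are combined by disjoint union, or glued along distinguished elements, then their $q$-types determine the $q$-type of the result.
- **(F2)** For each $q$ there is a number $c$ with the following properties. The $q$-type of a rooted tree is determined by the unary predicates of the root and the numbers, counted up to $c$, of children with each kind of edge and each $q$-type of subtree. All structures consisting of at least $c$ elements and no facts have the same $q$-type.

## The Depth of a Classifier

The number of iterations that a classifier requires can be defined without reference to networks.

**Definition 2.** *Let $f$ be invariant on $\mathcal K$. Its* depth *$d_f(n)$ on $\mathcal K$ is the least $\ell$ such that $f$ gives the same label to all $\ell$-bisimilar points of structures in $\mathcal K$ with at most $n$ elements.*

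The function $d_f$ is non-decreasing, and $d_f(n)\le 2n$. It is the optimal running time for both kinds of recurrent network.

**Proposition 1.** *Let $f$ be invariant on $\mathcal K$. If $f$ is realised on $\mathcal K$ by a RecGNN that settles in time $t$, or by a GSGNN with $\mathsf{Iter}=t$, then $t(n)\ge d_f(n)$ for all $n$. In both models, $t=d_f$ is attainable.*

*Proof.* Take two $t(n)$-bisimilar points of structures in $\mathcal K$ with at most $n$ elements. Add isolated elements until both structures have exactly $n$ elements. By invariance, this does not change the labels given by $f$. The network gives the two points the same feature at iteration $t(n)$, so these labels are equal. Hence $t(n)\ge d_f(n)$.

For the converse, use a complete layer. At iteration $\ell$, give a node the label that $f$ assigns to a smallest pointed structure in $\mathcal K$ in its $\sim_\ell$-class, with one such structure fixed for each class. On an input with $n$ elements, that structure has at most $n$ elements. The label is therefore correct whenever $\ell\ge d_f(n)$. ∎

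To calculate depths, we use the familiar description of $\sim_m$ by trees (cf. Angluin 1980). Regard the edges $s$ of $\mathfrak A$ and their formal inverses $s^{-1}$ as letters. A word is *reduced* if it has no factor $ss^{-1}$ or $s^{-1}s$. A *walk* from $a$ is a reduced word that can be followed in $\mathfrak A$ starting at $a$, where $s^{-1}$ traverses $s$ backwards.

The *unravelling* $U_m(\mathfrak A,a)$ is the tree of walks from $a$ of length at most $m$, pointed at the empty word $\varepsilon$. Each walk has the unary predicates of its endpoint. It is joined to each of its one-letter extensions by a copy of the edge traversed.

**Lemma 1.** *We have $a\sim_m b$ if and only if $U_m(\mathfrak A,a)\cong U_m(\mathfrak B,b)$.*

*Proof.* By induction on $j$, every walk of length at most $m-j$ is $j$-bisimilar to its endpoint. Taking $j=m$ gives the backward direction.

For the forward direction, we match walks level by level, so that matched walks of length $i$ have $(m-i)$-bisimilar endpoints. Let $i<m$. For each kind, the neighbours of two such endpoints are related by a bijection that respects $\sim_{m-i-1}$. If $i>0$, the elements from which the two walks arrived are neighbours of the same kind and are $\sim_{m-i-1}$-related. After a transposition, we may assume that the bijection maps one to the other. The remaining neighbours correspond to the extensions of the two walks, which we match accordingly. ∎

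In particular, suppose that the component of $a$ is a tree of height $h$ rooted at $a$, and that $a\sim_{h+1}b$. Then there is no walk of length $h+1$ from $b$. The component of $b$ therefore has no cycle and is isomorphic to that of $a$. We use this in two examples, where $\mathcal K$ is the class of all structures.

**Example 1.** Let $d$ be non-decreasing with $1\le d(n)\le n-2$ for $n\ge3$. Let $T_n$ be the $n$-element tree consisting of a path of length $d(n)$ from the root, with all remaining elements attached as leaves to its end. All edges are $R$-edges directed away from the root. Let $f$ select $a$ if its component, rooted at $a$, is some $T_n$.

By the observation above, $d_f(n)\le d(n)+2$. Reversing one leaf edge of $T_n$ changes the label and preserves $U_{d(n)}$, so $d_f(n)>d(n)$. Thus RecGNN classifiers have all growth rates between constant and linear.

**Example 2.** Let $f$ select $a$ if its component is a perfect binary tree with $R$-edges directed away from $a$. This classifier is definable in least fixpoint logic, using a binary "same level" predicate. The observation above gives $d_f(n)=O(\log n)$. Removing one leaf gives the matching lower bound.

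## Depth and Bisimulations

We now prove the gap for all invariant classifiers that can pass only a bounded amount of information through two elements. Logic plays no role in this section.

A *context* is a pointed structure with an ordered pair of distinct elements, called *ports*. A *piece* is a structure with such a pair of ports in which no fact involves only ports. For a context $C$ and a piece $P$, the pointed structure $C[P]$ is obtained from their disjoint union by identifying corresponding ports.

A *segment* is a piece with a second ordered pair of distinct elements, called *exits*, which is disjoint from its ports. For a segment $S$, the piece $S[P]$ is obtained by identifying the exits of $S$ with the ports of $P$. We write $S^k[P]$ for the result of doing this $k$ times.

**Definition 3.** *Given a classifier $f$, pieces $P$ and $Q$ are* equivalent*, written $P\equiv Q$, if for every context $C$ we have $f(C[P])=f(C[Q])$, and $C[P]\in\mathcal K$ if and only if $C[Q]\in\mathcal K$. The* index *of $f$ on $\mathcal K$ is the number of classes of $\equiv$.*

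A context with a segment attached is again a context, whose ports are the exits of the segment. Hence $P\equiv Q$ implies $S[P]\equiv S[Q]$.

**Definition 4.** *A* wire *for $f$ in $\mathcal K$ consists of a context $C$, a segment $S$, a piece $P$, and an edge $e$ of $P$ such that the pointed structures*
$$W_k=C[S^k[P]]\qquad\text{and}\qquad W'_k=C[S^k[P-e]]\qquad(k\ge0)$$
*belong to $\mathcal K$, all $W_k$ have one label, and all $W'_k$ have the other.*

**Lemma 2.** *In a wire, both ends of $e$ are at distance at least $k$ from the point of $W_k$, and the points of $W_k$ and $W'_k$ are $k$-bisimilar. If a classifier that is invariant on $\mathcal K$ has a wire in $\mathcal K$, then its depth is $\Theta(n)$.*

*Proof.* The structure $W_k$ is glued along $k+1$ pairwise disjoint pairs of elements. Every path from its point to an end of $e$ meets all these pairs, and so has length at least $k$. No walk of length at most $k$ from the point uses $e$, and Lemma 1 gives $k$-bisimilarity.

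Choose $c$ such that $W_k$ has at most $c(k+1)$ elements for all $k$. Then $d_f(c(k+1))>k$, and hence $\lfloor n/c\rfloor\le d_f(n)\le2n$. ∎

We will show that wires are the only obstruction to constant depth. For this we need a bisimilar copy of an arbitrary structure that can be taken apart into pieces. We obtain it by applying Hall's completion to a ball in the free group generated by the edges.

Fix a structure $\mathfrak A$ and $m\ge2$. Let $\Omega_m$ be the set of *all* reduced words of length at most $m$ over the edges of $\mathfrak A$, whether or not they are walks. For each edge $s$, the set $\Omega_m$ is partitioned into *$s$-lines*
$$\{ws^{-j},\dots,ws^{-1},w,ws,\dots,ws^{j}\},$$
where $w$ does not end in $s^{\pm1}$ and $j=m-|w|$. Let $\pi_s$ be the permutation of $\Omega_m$ that rotates each $s$-line:
$$\pi_s(ws^i)=ws^{i+1}\quad(-j\le i<j),\qquad \pi_s(ws^j)=ws^{-j}.$$

**Definition 5.** *The* Hall cover *$H_m(\mathfrak A)$ has universe $A\times\Omega_m$, and $(u,x)$ satisfies the same unary predicates as $u$. For each edge $s=R(u,v)$ of $\mathfrak A$ and each $x\in\Omega_m$, it has the edge*
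$$R\big((u,x),(v,\pi_s(x))\big).$$
*This edge is* closing *if $x$ is the last word $ws^j$ of its $s$-line.*

Both ends of a closing edge carry words of length $m$. For any other edge, the word at one end extends the word at the other end by one letter.

**Lemma 3.** *Let $\mathfrak A\in\mathcal K$ and $a\in A$.*

1. *The element $(a,\varepsilon)$ of $H_m(\mathfrak A)$ is bisimilar to $a$.*
2. *After all closing edges are deleted, the component of $(a,\varepsilon)$ is isomorphic to $U_m(\mathfrak A,a)$.*
3. *$H_m(\mathfrak A)\in\mathcal K$.*

*Proof.* Each $\pi_s$ is a permutation. The projection $(u,x)\mapsto u$ therefore maps the edge ends at $(u,x)$ bijectively to those at $u$, preserving kinds. It also preserves unary predicates. This gives (1), and shows that degrees are preserved.

For $s=R(u,v)$, the non-closing copies of $s$ lead from $(u,x)$ to $(v,xs)$, whenever both $x$ and the reduced form of $xs$ belong to $\Omega_m$. The elements reachable from $(a,\varepsilon)$ along non-closing edges are thus the pairs $(u,x)$ where $x$ is a walk from $a$ to $u$. This gives (2).

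For (3), it remains to consider minors. The cover can be built as follows. Start with one copy of $\mathfrak A$, indexed by $\varepsilon$. Then process the $s$-lines, for all edges $s$, in order of increasing $|w|$. For a line with $j>0$, replace the edge $s$ of the copy indexed by $w$ by a chain of $2j$ new copies of $\mathfrak A-s$, indexed by the other words of the line.

In the underlying simple graph, such a step glues a cycle along a vertex or an edge, glues copies of the graph of $\mathfrak A$ to that cycle along vertices or edges, and possibly deletes edges. If two graphs are glued along a vertex or an edge, then every 3-connected minor of the result is a minor of one of them. Cycles have no 3-connected minors. So every 3-connected minor of the cover is a minor of the graph of $\mathfrak A$. ∎

The next lemma is the key property of the cover. Its separators have size two however large or highly connected $\mathfrak A$ is.

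**Lemma 4.** *Let $\mathfrak B$ be obtained from $H_m(\mathfrak A)$ by deleting some closing edges, and let $e$ be a closing edge that remains. There are pieces $P_1,\dots,P_{m-1}$, all containing $e$, such that for all $i<j$ there are a context $C$ and a segment $S$ with*
$$(\mathfrak B,(a,\varepsilon))=C[P_i]\qquad\text{and}\qquad P_i=S[P_j].$$

*Proof.* Every non-empty reduced word can be written uniquely as $y=ws^k$, where $s$ is an edge, $k\ne0$, and $w$ does not end in $s^{\pm1}$. Call $y^*=ws^{-k}$ its *mirror*. Then $y^*\ne y$, $|y^*|=|y|$, and $y^{**}=y$. The words at the two ends of a closing edge are either equal or mirrors of each other.

For a non-empty $v\in\Omega_m$, let $D(v)$ be the set of words in $\Omega_m$ that have $v$ or $v^*$ as a prefix. We claim that $D(v)$ is closed under mirrors. Let $y=ws^k\in D(v)$, written as above. If $|w|\ge|v|$, then $y$ and $y^*$ have the same prefix of length $|v|$. Otherwise their prefixes of length $|v|$ are mirrors of each other. In both cases $y^*\in D(v)$.

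It follows that no closing edge leaves $A\times D(v)$. A non-closing edge that leaves this set must join one of the words $v$ and $v^*$ to the word obtained by deleting its last letter. For each of the two words there is exactly one such edge, determined by that letter. So exactly two edges leave $A\times D(v)$. Their inner ends lie in $A\times\{v\}$ and $A\times\{v^*\}$, and are therefore distinct.

Let $x$ be the word at one end of $e$. For $1\le i\le m-1$, let $v_i$ be its prefix of length $i$. Let $P_i$ be the substructure of $\mathfrak B$ on $A\times D(v_i)$, with the two inner ends as ports and with the unary facts of the ports removed. Only closing edges join words of equal length, and $i<m$, so no edge involves only ports. Thus $P_i$ is a piece. It contains $e$, since $x$ and $x^*$ belong to $D(v_i)$. It does not contain $(a,\varepsilon)$.

Let $i<j$. Since $v_j\in D(v_i)$, also $v_j^*\in D(v_i)$, and so $D(v_j)\subseteq D(v_i)$. The ports of $P_i$ and $P_j$ are disjoint, because their words have lengths $i$ and $j$. Let $C$ be $\mathfrak B$ without the non-port elements of $P_i$. Let $S$ be $P_i$ without the non-port elements of $P_j$, with the ports of $P_j$ as exits. Every edge that leaves one of the pieces does so at a port, so the two required equations hold. ∎

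We can now state the semantic form of the gap.

**Theorem 1.** *Let $\mathcal K$ be a standard class, and let $f$ be invariant on $\mathcal K$ and of finite index $N$ on $\mathcal K$. Put $m=N^2+2$. Exactly one of the following holds.*

1. *For all $\mathfrak A\in\mathcal K$ and $a\in A$, we have $f(\mathfrak A,a)=f(U_m(\mathfrak A,a))$. Hence $d_f(n)\le m$ for all $n$.*
2. *The classifier $f$ has a wire in $\mathcal K$. Hence $d_f(n)=\Theta(n)$.*

*Proof.* The depth bounds follow from Lemmas 1 and 2, and they show that the cases exclude each other. Suppose that the first case fails for $(\mathfrak A,a)$.

By Lemma 3 and invariance, the label of $(a,\varepsilon)$ in $H_m(\mathfrak A)$ is $f(\mathfrak A,a)$. Delete the closing edges one at a time. All resulting structures belong to $\mathcal K$. In the last one, the label of $(a,\varepsilon)$ is $f(U_m(\mathfrak A,a))$, again by Lemma 3 and invariance. So at some step, deleting a closing edge $e$ from a structure $\mathfrak B$ changes this label.

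Lemma 4 gives $N^2+1$ pieces $P_i$ for $\mathfrak B$ and $e$. There are only $N^2$ pairs of $\equiv$-classes, so there are $i<j$ with
$$P_i\equiv P_j\qquad\text{and}\qquad P_i-e\equiv P_j-e.$$
Take $C$ and $S$ from Lemma 4, and put $P=P_j$. Then $S[P]\equiv P$ and $S[P-e]\equiv P-e$. By induction,
$$S^k[P]\equiv P_i\qquad\text{and}\qquad S^k[P-e]\equiv P_i-e\qquad\text{for all }k\ge0.$$
Consequently, each $C[S^k[P]]$ belongs to $\mathcal K$ and has the label of $(a,\varepsilon)$ in $\mathfrak B$. Each $C[S^k[P-e]]$ belongs to $\mathcal K$ and has the label of $(a,\varepsilon)$ in $\mathfrak B-e$. These labels differ, so we have a wire. ∎

## Depth and Logic

We now apply Theorem 1 to MSO, derive lower bounds for other architectures, and then consider what remains true without invariance. The following is our main result.

**Theorem 2.** *Let $\mathcal K$ be a standard class, and let $f$ be an MSO classifier that is realised on $\mathcal K$ by a RecGNN or, equivalently, is invariant on $\mathcal K$. Exactly one of the following holds.*

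1. *The classifier $f$ is defined on $\mathcal K$ by a $\mathrm{GML}^-$ formula, and is realised on $\mathcal K$ by a plain GNN.*
2. *The classifier $f$ has a wire in $\mathcal K$. Every RecGNN or GSGNN that realises it on $\mathcal K$ needs $\Omega(n)$ iterations, and $2n$ iterations suffice.*

*Proof.* Realisability implies invariance, and the converse is part of Proposition 1. Let $q$ bound the quantifier ranks of formulas defining $f$ and $\mathcal K$. By (F1), pieces of the same $q$-type are equivalent, so $f$ has finite index and Theorem 1 applies. Its second case gives (2), by Proposition 1. The two cases above are clearly exclusive. It remains to find a $\mathrm{GML}^-$ formula when $f(\mathfrak A,a)=f(U_m(\mathfrak A,a))$ throughout $\mathcal K$.

Take $c$ from (F2). Write $u\approx_\ell u'$ if $u$ and $u'$ satisfy the same $\mathrm{GML}^-$ formulas of modal depth at most $\ell$ that count up to at most $c+1$. This relation has finitely many classes, each defined by such a formula. It therefore suffices to show that $a\approx_m b$ implies that $U_m(\mathfrak A,a)$ and $U_m(\mathfrak B,b)$ have the same $q$-type.

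Call two walks of length $i$, in the same or different unravellings, *similar* if their endpoints are $\approx_{m-i}$-related and, when $i>0$, their last steps have the same kind and start at $\approx_{m-i+1}$-related elements. We show by downward induction on $i$ that the subtrees below similar walks have the same $q$-type.

For $i=m$, both subtrees are single elements with the same unary predicates. For $i<m$, group the extensions of the two walks by the kind of the new step and the $\approx_{m-i-1}$-class of the new endpoint. Any two extensions in the same group are similar, so their subtrees have the same $q$-type. The corresponding numbers of neighbours of the two endpoints agree up to $c+1$. If $i>0$, excluding the step back removes one neighbour from the same group on both sides. Hence the numbers of extensions in each group agree up to $c$, and (F2) completes the induction. The case $i=0$ is the required statement. ∎

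In particular, the characterisation of fixed-depth GNNs holds at every sublinear depth.

**Corollary 1.** *On a standard class, a classifier is realised both by an MSO formula and by a RecGNN that settles in time $o(n)$ if and only if it is realised by a $\mathrm{GML}^-$ formula.*

The bound $o(n)$ cannot be relaxed to $O(n)$, as reachability shows. The corollary also applies to RecGNNs that use only outgoing edges or only sets of messages. On the class of all directed structures, it makes their sublinear MSO classifiers first-order definable. The theorems of Rosen (1997) and Otto (2004, 2019) then place these classifiers in the corresponding one-way or ungraded modal logic.

MSO with edge-set quantifiers and modulo counting also has finite index (Courcelle 1990). By Theorem 1, its invariant classifiers too have constant or linear depth.

**Lower Bounds for Other Architectures.** A wire is a concrete family of hard inputs, so it gives lower bounds beyond the models in Theorem 2.

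**Corollary 2.** *Let $f$ be an MSO classifier that is invariant on a standard class $\mathcal K$ and not $\mathrm{GML}^-$-definable on $\mathcal K$.*

1. *Consider an algorithm whose output at a node after $\ell$ iterations depends only on $n$ and the radius-$\ell$ neighbourhood of the node, equipped with unique identifiers and independent random features. To give each node of each input in $\mathcal K$ the correct label with probability above $1/2$, it needs $\Omega(n)$ iterations.*
2. *A GNN without identifiers whose layer also receives the multiset of all current features needs $\Omega(n)$ iterations to realise $f$ on $\mathcal K$.*
3. *Evaluating $f$ on $\mathcal K$ is LOGSPACE-hard under first-order reductions.*

*Proof.* Take a wire for $f$. The structures $W_k$ and $W'_k$ have the same universe, of size $O(k)$.

For (1), give them the same identifiers. By Lemma 2, their points have identical radius-$\ell$ neighbourhoods for $\ell<k$. The outputs thus have the same distribution, although the correct labels differ.

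For (2), an induction on $\ell$ shows that $\ell$-bisimilar elements of *one* structure still have equal features after $\ell$ iterations, since they receive the same global information. Apply this to the two points in the disjoint union of $W_k$ and $W'_k$. By invariance, their labels there are different.

For (3), we reduce from the following problem: given the edges of a directed path and distinct nodes $u$ and $v$, decide whether $u$ precedes $v$. It is LOGSPACE-complete under first-order reductions (Etessami 1997). Delete the edges leaving $u$ and $v$. Replace each node by a pair of elements. Replace each remaining edge by a copy of $S$, with its ports at the source pair and its exits at the target pair. Attach $C$ at the first node, $P$ at $u$, and $P-e$ at $v$.

This construction is first-order. Its result is a disjoint union of subgraphs of structures $W_k$, and so belongs to $\mathcal K$. The part containing $C$ is some $W_k$ if $u$ precedes $v$, and some $W'_k$ otherwise. By invariance, the label of the point decides the instance. If the $W_k$ have label $0$, exchange $P$ and $P-e$. ∎

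Part (3) parallels the dichotomy between first-order definability and LOGSPACE-hardness for constraint satisfaction problems (Larose and Tesson 2009).

The earliest recurrent GNNs iterate a contraction and classify its limit (Scarselli et al. 2009). When the contraction rate does not depend on the input, the depth gap becomes a lower bound on precision.

**Corollary 3.** *Suppose that the features of a layer converge on a standard class $\mathcal K$ with $\|\lambda^\ell(a)-\lambda^\infty(a)\|\le K\gamma^\ell$, for constants $K$ and $0<\gamma<1$. Let $f$ be an MSO classifier. Suppose that, across structures in $\mathcal K$ with at most $n$ elements, the limit features of differently labelled points are at least $2^{-p(n)}$ apart. Then $f$ is $\mathrm{GML}^-$-definable on $\mathcal K$, or $p(n)=\Omega(n)$.*

*Proof.* Bisimilar points have the same limit feature, so $f$ is invariant on $\mathcal K$. If it is not $\mathrm{GML}^-$-definable, it has a wire. The limit features at the points of $W_k$ and $W'_k$ are at most $2K\gamma^k$ apart, and these structures have $O(k)$ elements. ∎

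**Classifiers That Depend on the Graph Size.** A GSGNN can realise classifiers that are not invariant, and Theorem 2 does not cover these. For them, sublinear depth can help only at nodes whose component is almost the whole input.

**Theorem 3.** *Let $f$ be an MSO classifier realised on a standard class $\mathcal K$ by a GSGNN with $\liminf_n\mathsf{Iter}(n)/n=0$. There are a $\mathrm{GML}^-$ formula $\psi$ and a number $c$ such that $f$ and $\psi$ agree on $(\mathfrak A,a)$ whenever $\mathfrak A\in\mathcal K$ and at least $c$ elements lie outside the component of $a$.*

*Proof.* Let $I_k$ be the structure with $k$ elements and no facts. Take $c$ from (F2) for the quantifier rank of $f$, and put $g(\mathfrak A,a)=f(\mathfrak A\uplus I_c,a)$. By (F1) and (F2), $g$ is an MSO classifier, and $g(\mathfrak A,a)=f(\mathfrak A\uplus I_k,a)$ for all $k\ge c$.

Two structures with at most $n-c$ elements can both be padded in this way to exactly $n$ elements. So $g$ gives the same label to their points whenever these are $\mathsf{Iter}(n)$-bisimilar. Hence $g$ is invariant on $\mathcal K$, and $d_g(n-c)\le\mathsf{Iter}(n)$. This excludes linear depth. By Theorem 2, $g$ is defined on $\mathcal K$ by a $\mathrm{GML}^-$ formula $\psi$.

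Now let $\mathfrak A_0$ be the component of $a$ in $\mathfrak A\in\mathcal K$, and let $k=|A|-|A_0|\ge c$. The GSGNN gives $a$ the same label in $\mathfrak A$ and in $\mathfrak A_0\uplus I_k$. Thus $f(\mathfrak A,a)=g(\mathfrak A_0,a)$. This is the truth value of $\psi$ at $a$ in $\mathfrak A_0$, and hence in $\mathfrak A$. ∎

The exception in Theorem 3 is necessary.

**Example 3.** Let $f$ select $a$ if the whole structure is a square grid, with one binary predicate for each axis, and $a$ is its origin. This is an MSO classifier. Distinct cells of the $m\times m$ grid are not $m$-bisimilar, because the longest backward paths along the two axes reveal their coordinates.

Suppose that a structure has $m^2$ elements and a point that is $3m$-bisimilar to the origin. Then, for each cell, it has an element that is $(m+1)$-bisimilar to that cell. These elements are distinct and exhaust the structure. Their $\sim_{m+1}$-classes force the edges of the grid.

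So a GSGNN with a complete layer realises $f$, with $\mathsf{Iter}(m^2)=3m$ and $\mathsf{Iter}(n)=0$ for all other $n$. Deleting an edge at the opposite corner shows that $\Omega(\sqrt n)$ iterations are needed when $n$ is a square.

Global readout also creates intermediate depths. By Corollary 2, it can do so only for MSO properties that are not invariant.

**Example 4.** Consider the following MSO property of structures with one binary predicate $R$ and one unary predicate "red". Every element has at most one predecessor and either zero or two successors, and no component contains both a red sink and a non-red sink.

Under the degree condition, every element is within distance $h=\lfloor\log_2n\rfloor$ of a sink, because distinct forward walks of the same length have distinct endpoints. Suppose that a component has sinks of both colours. Assign a nearest sink to each element on a path between two such sinks. Some adjacent elements receive sinks of different colours, so some element sees both colours within distance $h+1$. Thus $h+1$ iterations, followed by one global test for a violation, decide the property.

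Conversely, take two perfect binary trees of height $2\ell+2$, in which the red elements are exactly the leaves of the first tree. Exchange one child subtree of the first root with one of the second. This destroys the property. It preserves the depth-$\ell$ unravelling of every element, since no element is within distance $\ell$ of both a leaf and an exchanged edge. So $\ell$ iterations do not suffice, even with a readout in each of them. The optimal depth is $\Theta(\log n)$.

## Conclusion

An MSO classifier realised by a RecGNN has either constant or linear depth, and constant depth coincides with definability in graded two-way modal logic. This holds on all finite graphs and on every standard class. Linear depth always has the same cause, namely a periodic chain along which a single edge controls a distant label.

We have not given a syntax for the classifiers on the linear side. Two further questions arise from the examples. For networks with maximum or mean readout, we do not know whether constant, logarithmic, and linear are the only possible depths of MSO properties. We also do not know whether a similar gap holds when a network may misclassify a small fraction of the nodes.
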